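# Tight Bounds under SETH for Two-stage Robust Optimization with Mixed Integer Recourse, Budgeted Uncertainty and a Fixed Number of Decision Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the two-stage robust model of Zhao and Zeng (2012) can be solved when it has a fixed number of decision variables: $m\ge1$ continuous ones in the first stage, and $n\ge1$ integer and $p\ge1$ continuous ones in the second. The number $r$ of linking constraints and the dimension of the uncertainty are unrestricted. We assume extended relatively complete recourse and an explicit list of the integer recourse vectors, and we suppress factors polynomial in the size of one constraint and of the remaining data. For an uncertainty polytope with a fixed number of budget constraints, we give an exact algorithm with running time $r^{mp2^n}$. If the recourse cost is quasiconvex in the uncertainty, as Zhao and Zeng assume, we obtain $r^{\max\{mp,\,p+1\}}$ for every polytope. We then prove that, under the Strong Exponential Time Hypothesis (SETH), neither exponent can be lowered for any $m,n,p\ge 1$. The lower bounds hold with a single budget constraint, a non-decreasing recourse cost and any approximation ratio.

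Key words: two-stage robust optimization, mixed integer recourse, quasiconvexity, tri-level program, fine-grained complexity

## 1 Introduction

In two-stage robust optimization (RO), a decision $y$ is taken first, an adversary then selects a scenario $u$, and a recourse decision is taken last (Ben-Tal et al. 2004). When the recourse problem is a mixed integer program (MIP), the standard exact method is the nested column-and-constraint generation algorithm of Zhao and Zeng (2012). Its inner level works with a reformulation that copies the $p$ continuous recourse variables for every value of the integer ones. With $n$ binary variables, this makes $p2^n$ continuous variables in all. Finiteness of its outer level rests on the assumption that the recourse cost is quasiconvex in $u$. Zhao and Zeng regard this assumption as mild, because the cost is monotone in $u$ in applications. Two questions follow. How much of the copying can a better algorithm avoid? And how much easier does quasiconvexity make the problem?

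Existing complexity results do not answer these questions. With unrestricted dimensions, two-stage RO with discrete recourse is $\Sigma_3^p$-hard (Goerigk et al. 2024), and Poss et al. (2026) classify many variants by complexity class. With a fixed number of inner variables, polynomial algorithms are known for two-level problems, including $\forall\exists$ integer sentences and mixed integer bi-level programs (Kannan 1992, Eisenbrand and Shmonin 2008, Köppe et al. 2010; see also Sugishita and Carvalho 2026). As Bach et al. (2024) point out, the $\forall\exists$ algorithms have degree at least $2^n$ in the number of constraints. With three levels of integer variables and binary-encoded ranges, even fixed dimension is NP-hard (Nguyen and Pak 2020). We know of no matching upper and lower bounds on the running time of the tri-level robust problem.

In this paper, we obtain such bounds. We fix the number $m$ of first-stage variables, which are continuous, as well as $n$ and $p$. We assume extended relatively complete recourse and a listed set of integer recourse vectors, and we allow uncertainty polytopes of any dimension. The table gives the optimal exponent of $r$, the number of linking constraints, in the running time. The upper bounds are unconditional, and the lower bounds assume SETH.

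| Recourse cost as a function of $u$ | Uncertainty set | Exponent, for all $m,n,p\ge1$ |
|---|---|---|
| arbitrary, or non-decreasing | box with a fixed number of budget constraints | exactly $mp2^n$ |
| quasiconvex, or convex | any polytope | exactly $\max\{mp,\,p+1\}$ |
| arbitrary | any polytope | between $mp2^n$ and $(m+2)p2^n$ |

Our contributions are: (i) exact polynomial-time algorithms in this setting that do not need quasiconvexity; (ii) a lower bound showing that each of the $p2^n$ copied variables costs a factor $r$ for each first-stage variable; and (iii) a proof that quasiconvexity removes the factor $2^n$ from the exponent, whereas monotonicity does not lower the exponent at all.

Section 2 states the model and derives two structural results. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Two-stage Robust Optimization with MIP Recourse in Fixed Dimension

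We consider the problem

$$\min_{y\in\mathbb Y}F(y),\qquad F(y)=\max_{u\in\mathbb U}\theta(y,u),\tag{1}$$

where

$$\theta(y,u)=cy+\min\{dx+gz:\ Ex+Gz\ge f-Ru-Dy,\ x\in\mathbb R^p_+,\ z\in\Phi\}\tag{2}$$

and $\Phi=\{z\in\mathbb Z^n_+:Tz\ge v\}$. All data are rational, and $m,n,p\ge1$ are constants. The following assumptions hold throughout.

* **(A1)** $\mathbb Y\subseteq\mathbb R^m_+$ and $\mathbb U\subseteq\mathbb R^q_+$ are nonempty polytopes given by inequalities. The dimension $q$ is part of the input.
* **(A2)** $\Phi$ is nonempty and finite, and its elements are listed in the input. For binary variables, listing is no restriction.
* **(A3)** The linear program (LP) in $x$ is feasible and bounded for every $(y,u,z)\in\mathbb Y\times\mathbb U\times\Phi$. This is the *extended relatively complete recourse* property of Zhao and Zeng (2012).

Let $r$ be the number of linking constraints, i.e., rows of $E$. Let $s\ge\log_2 r$ bound the encoding length of any one linking constraint plus that of all data outside the linking constraints. We write $O^*(\cdot)$ to suppress factors polynomial in $s$. Solving (1) means finding its exact value and an optimal $y$.

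We call $\mathbb U$ *budgeted* if $\mathbb U=\{u\in[0,1]^q:Hu\le a\}$ and $H$ has a fixed number of rows. The polytope in the rostering study of Zhao and Zeng has this form with two rows. We call an instance *quasiconvex* if $\theta(y,\cdot)$ is quasiconvex on $\mathbb U$ for every $y\in\mathbb Y$.

**Remark 1.** Corollary 2 of Zhao and Zeng (2012) lists monotone functions among the quasiconvex ones. This holds for scalar $u$ but fails for vectors. On $\{u\ge0:u_1+u_2\le1\}$, the function $\min\{u_1,u_2\}$ vanishes at every extreme point and equals $1/2$ at $(1/2,1/2)$. We therefore treat the two properties separately.

Let $V$ be the set of vertices of $\{\pi\ge0:\pi E\le d\}$. There are $O(r^p)$ of them, each with at most $p$ nonzero entries, and they can be listed in time $O^*(r^p)$. By (A3) and LP duality,

$$\theta(y,u)=\min_{z\in\Phi}\max_{\pi\in V}\ell_{\pi,z}(y,u),\qquad \ell_{\pi,z}(y,u)=cy+gz+\pi(f-Ru-Dy-Gz).\tag{3}$$

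In particular, $\theta$ and $F$ are continuous. Each $\ell_{\pi,z}$ has encoding length polynomial in $s$.

The difference $\ell_{\pi,z'}-\ell_{\pi,z}$ does not depend on $(y,u)$. Call a set $\sigma\subseteq V\times\Phi$ of at most $2^n$ pairs a *cover* if, for every $z'\in\Phi$, some $(\pi,z)\in\sigma$ satisfies $\ell_{\pi,z}\le\ell_{\pi,z'}$. The set $\Sigma$ of covers can be listed in time $O^*(r^{p2^n})$.

The next result adapts two known devices. One is to choose a violated constraint for each recourse plan (Hanasusanto et al. 2015). The other, used by Eisenbrand and Shmonin (2008), is the theorem of Doignon (1973): if finitely many convex sets in $\mathbb R^n$ have no common integer point, then some $2^n$ or fewer of them have none.

**Proposition 1.** *We have $F=\max_{\sigma\in\Sigma}\varphi_\sigma$ on $\mathbb Y$, where each*

$$\varphi_\sigma(y)=\max_{u\in\mathbb U}\min_{(\pi,z)\in\sigma}\ell_{\pi,z}(y,u)$$

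*is concave and continuous on $\mathbb R^m$.*

*Proof.* Each $\varphi_\sigma$ is a finite partial maximum of a jointly concave function, so it is concave and continuous. Fix $(y,u)$ and let $\tau=\theta(y,u)$. Applying the definition of a cover to an optimal $z'$ in (3) gives $\min_{(\pi,z)\in\sigma}\ell_{\pi,z}\le\tau$ for every cover. It remains to find a cover with equality.

The convex sets $C_\pi=\{z\in\operatorname{conv}\Phi:\ell_{\pi,z}(y,u)<\tau\}$ have no common integer point. Take a minimal subfamily with this property. It has at most $2^n$ members, and none of them contains $\Phi$. For each member, let $z_\pi$ minimize $\ell_{\pi,z}$ over $\Phi\setminus C_\pi$. Every $z'\in\Phi$ lies outside some member, so the pairs $(\pi,z_\pi)$ form a cover. All its functions are at least $\tau$ at $(y,u)$. □

Under quasiconvexity, single dual vertices take the place of covers. For each $\pi\in V$, fix a vertex $u_\pi$ of $\mathbb U$ that maximizes $-\pi Ru$. These scenarios do not depend on $y$. For LP recourse, their sufficiency is the familiar duality argument (cf. Zeng and Zhao 2013). We show that it survives integer recourse.

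**Proposition 2.** *In a quasiconvex instance, for every $y\in\mathbb Y$ we have (i) $F(y)=\max_{\pi\in V}\theta(y,u_\pi)$, and (ii) $F(y)=\ell_{\pi,z}(y,u_\pi)$ for some $(\pi,z)\in V\times\Phi$.*

*Proof.* Fix $y$, omit it from the notation, and work in the affine hull of $\mathbb U$. By (3), $\mathbb U$ is a finite union of full-dimensional polytopes, called cells, on each of which $\theta$ equals one $\ell_{\pi,z}$. If $\theta$ is constant, so is the function of any cell, and both claims hold.

Otherwise, some cell contains a maximizer $u^*$ of $\theta$ and has a nonconstant function $\ell=\ell_{\pi,z}$. Indeed, if there were no such cell, the cells with a maximizer and the cells without one would split $\mathbb U$ into two disjoint nonempty closed sets.

Let $u\in\mathbb U$ satisfy $\ell(u)\ge F$, and let $u'$ be interior to this cell. Then $\ell(u')<F$, so $\theta$ initially increases along the segment from $u'$ to $u$. Quasiconvexity forces $\theta(u)>\theta(u')$. Letting $u'\to u^*$ gives $\theta(u)=F$. This applies to $u=u_\pi$, because $\ell(u_\pi)\ge\ell(u^*)=F$, and so (i) holds.

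If $\ell(u_\pi)=F$, then (ii) holds as well. If not, $\{u\in\mathbb U:\ell(u)>F\}$ is a nonempty relatively open set of maximizers. It meets the interior of some cell, whose function is then identically $F$ on $\mathbb U$. This again gives (ii). □

## 3 Solving the Two-stage Robust Problem in Polynomial Time

We first reduce (1) to tests along lines. We then implement these tests for budgeted sets and for quasiconvex instances, and finally treat general polytopes.

### 3.1 A Line Search Algorithm

Suppose that we have a list $\mathcal L$ of $J$ affine functions of $y$, each of encoding length polynomial in $s$, such that $F$ agrees with some member of $\mathcal L$ at every point of $\mathbb Y$. For a threshold $\tau$, let $\mathcal H(\tau)$ consist of the hyperplanes $\{L=\tau\}$ for nonconstant $L\in\mathcal L$, together with the hyperplanes defining $\mathbb Y$.

**Proposition 3.** *If $\{y\in\mathbb Y:F(y)\le\tau\}$ is nonempty, it contains a vertex of the arrangement $\mathcal H(\tau)$. Moreover, $\min_{\mathbb Y}F$ is a rational number of encoding length polynomial in $s$.*

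*Proof.* On a relatively open face of the arrangement inside $\mathbb Y$, every $L-\tau$ has constant sign. The subsets of this face where $F<\tau$, $F=\tau$ and $F>\tau$ are therefore finite unions of sets $\{F=L\}$, and so are relatively closed. By connectedness, one of them is the whole face. Hence a nonempty sublevel set contains the closure of a bounded face, and with it a vertex.

The same argument shows that $F$ is affine on each face inside $\mathbb Y$ of the arrangement formed by the hyperplanes $\{L=L'\}$ and those defining $\mathbb Y$. The minimum is attained at a vertex of that arrangement, which gives the second claim. □

A *line test* takes a line and a threshold $\tau$. It returns a point of $\mathbb Y$ on the line with $F\le\tau$, or reports that there is none. Let $\Delta=2^{\operatorname{poly}(s)}$ bound the absolute value and the denominator of the optimal value.

**Line Search Algorithm**

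---

1. Set $LB=-\Delta$ and $UB=\Delta$.
2. Set $\tau=(LB+UB)/2$. Test every line that is an intersection of $m-1$ members of $\mathcal H(\tau)$ (for $m=1$, test $\mathbb R$ itself). If a test succeeds, set $UB=\tau$. Otherwise, set $LB=\tau$.
3. If $UB-LB\ge\Delta^{-2}$, go to Step 2.
4. By continued fractions, find the unique $\tau^*\in[LB,UB]$ with denominator at most $\Delta$. Repeat the tests at $\tau^*$, and return $\tau^*$ and a point found. □

By Proposition 3, the algorithm is exact. It uses $\operatorname{poly}(s)$ thresholds and $O^*(J^{m-1})$ line tests.

### 3.2 Budgeted Uncertainty Sets

For budgeted sets, each $\varphi_\sigma$ can be written out by enumerating dual multipliers, as in Bertsimas and Sim (2003) and Chassein et al. (2019).

**Proposition 4.** *If $\mathbb U$ is budgeted, (1) can be solved in time $O^*(r^{mp2^n})$.*

*Proof.* Write the functions of a cover $\sigma$ as $\alpha_i(y)+\beta_iu$. By LP duality,

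$$\varphi_\sigma(y)=\min_{\mu,\mu'\ge0,\ \sum_i\mu_i=1}\ \sum_i\mu_i\alpha_i(y)+\mu'a+\sum_{l=1}^q\max\Big\{0,\Big(\sum_i\mu_i\beta_i-\mu'H\Big)_l\Big\}.$$

The vector $(\mu,\mu')$ has fixed dimension. The breakpoint hyperplanes of the last sum divide its domain into pointed polyhedra on which the objective is linear. These polyhedra have $\operatorname{poly}(s)$ vertices in total, and the vertices do not depend on $y$. So $\varphi_\sigma$ is the minimum of $\operatorname{poly}(s)$ affine functions, which can be computed in time $\operatorname{poly}(s)$.

By Proposition 1, collecting these functions over all covers gives a list $\mathcal L$ with $J=O^*(r^{p2^n})$. On a line, each set $\{\varphi_\sigma>\tau\}$ is an open interval. A line test asks for a point of $\mathbb Y$ outside all these intervals, and takes time $O^*(J)$ by sorting. The total is $O^*(J^m)$. □

### 3.3 Quasiconvex Recourse Costs

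**Proposition 5.** *A quasiconvex instance with any polytope $\mathbb U$ can be solved in time $O^*(r^{\max\{mp,\,p+1\}})$.*

*Proof.* By Proposition 2(ii), we may take $\mathcal L=\{\ell_{\pi,z}(\cdot,u_\pi):\pi\in V,\ z\in\Phi\}$, so $J=O^*(r^p)$. By Proposition 2(i),

$$\{y\in\mathbb Y:F(y)\le\tau\}=\bigcap_{\pi\in V}\bigcup_{z\in\Phi}P_{\pi,z},\qquad P_{\pi,z}=\{y\in\mathbb Y:\ell_{\pi',z}(y,u_\pi)\le\tau\ \ \forall\pi'\in V\}.$$

Each of the $J$ polytopes $P_{\pi,z}$ meets a line in an interval. Once these intervals are known, a sweep completes the line test in time $O^*(J)$.

For $m\ge2$, process the lines plane by plane, using the $O^*(J^{m-2})$ planes cut out by $m-2$ members of $\mathcal H(\tau)$. In one plane, each $P_{\pi,z}$ is an intersection of $O^*(J)$ half-planes, so all $J$ polygons can be constructed in time $O^*(J^2)$. The other members of $\mathcal H(\tau)$ cut $O^*(J)$ lines in this plane, and a line is intersected with a convex polygon by binary search. A plane thus costs $O^*(J^2)$, and the total is $O^*(J^m)=O^*(r^{mp})$.

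For $m=1$, the endpoints of $P_{\pi,z}$ are the values of two LPs in $(y,x)$. They are obtained from (2) by fixing $u_\pi$ and $z$ and bounding the cost by $\tau$. The ellipsoid method solves each with $\operatorname{poly}(s)$ passes over the $r$ rows (Grötschel et al. 1988). The total is $O^*(r^{p+1})$. □

### 3.4 General Polytopes

For a general polytope, we have no short list of the affine pieces of $\varphi_\sigma$. Instead, we show that an optimal solution of the min-max problem also solves a small max-min problem. The argument is in the spirit of the minimax theorem of Du and Hwang (1992).

**Proposition 6.** *For any polytope $\mathbb U$, (1) can be solved in time $O^*(r^{(m+2)p2^n})$.*

*Proof.* Let $y^*$ be the lexicographically smallest optimal solution, and let $\tau^*=F(y^*)$. Let $\mathbb Y'$ be the face of $\mathbb Y$ with $y^*$ in its relative interior. Call $\sigma$ active if $\varphi_\sigma(y^*)=\tau^*$. For active $\sigma$, put

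$$C_\sigma=\{y\in\mathbb Y':(\varphi_\sigma(y),y)>_{\rm lex}(\tau^*,y^*)\}.$$

This set is convex, since it is the projection of the intersection of a convex hypograph with a lexicographic half-space.

Suppose that some $y$ lies in all these sets, and let $\tau$ be the least active value $\varphi_\sigma(y)$. For small $\epsilon>0$, put $(\tau',y')=(1+\epsilon)(\tau^*,y^*)-\epsilon(\tau,y)$. Then $y'\in\mathbb Y'$. We have $\varphi_\sigma(y')\le\tau'$ for active $\sigma$ by concavity, and for the other $\sigma$ by continuity. Hence $(F(y'),y')\le_{\rm lex}(\tau',y')<_{\rm lex}(\tau^*,y^*)$, a contradiction.

By Helly's theorem, there is a set $\Sigma'$ of at most $m+1$ active covers whose sets $C_\sigma$ have no common point. Consequently, $(\tau^*,y^*)$ is the lexicographic maximum of

$$\{(\tau,y):y\in\mathbb Y',\ \tau\le\varphi_\sigma(y)\ \ \forall\sigma\in\Sigma'\}.$$

With one copy of $u$ for each $\sigma\in\Sigma'$, this maximum is found by $m+1$ LPs of size $\operatorname{poly}(s)$. We try all $O^*(|\Sigma|^{m+1})$ pairs $(\mathbb Y',\Sigma')$, evaluate $F$ at each candidate by $|\Sigma|$ LPs, and keep the best. □

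## 4 Lower Bounds: Two-stage Robust Problems That Encode Satisfiability

SETH states that for every $\epsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\epsilon)N})$ (Impagliazzo and Paturi 2001).

To reach the exponent $mp2^n$, we store about $N/m$ truth values in each first-stage variable. The difficulty is that the number of rows we can afford lets the adversary guess only about $N/m$ bits. It cannot decode even two coordinates of $y$, although a clause may involve many. We therefore design a code in which every clause can be checked from a single linear form in $y$.

### 4.1 Encoding a Formula in the First-stage Variables

Packing an assignment into digits at an almost optimal rate is familiar from the lower bound of Abboud et al. (2019) for Subset Sum. Geometrically, the next result concerns covering a cube by slabs. The planar case goes back to Gajentaan and Overmars (1995), and Fischer (2026) has recently revisited the hardness of their class of problems. We claim no priority for geometric consequences. What we need is the periodic form below.

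**Proposition 7.** *Fix $k\ge2$, $m\ge1$ and $\epsilon>0$. There are rational constants $\omega,\gamma\in(0,1/2)$ with the following property. From a $k$-CNF formula on $N$ variables, one can compute in polynomial time an integer $b\le(1+\epsilon)N/m+O(1)$ and $\operatorname{poly}(N)$ affine functions $\lambda_i:[0,1]^m\to[0,2^b-1]$ such that:*

*(i) if the formula is unsatisfiable, every $y\in[0,1]^m$ has $\operatorname{dist}(\lambda_i(y),\mathbb Z)\le\omega$ for some $i$;*

*(ii) if it is satisfiable, some $y\in[0,1]^m$ has $\operatorname{dist}(\lambda_i(y),\mathbb Z)\ge\omega+\gamma$ for all $i$.*

*Proof.* By repeating literals, assume that every clause has exactly $k$ of them.

*The code.* Choose a rational $\beta\in(0,1)$ with $(1+\beta)/(1-\beta)\le1+\epsilon$. Choose distinct primes $P_{ij}$, one for each ordered pair $i\ne j$ in $\{1,\dots,k\}$, with $\sum1/P_{ij}\le\beta$. Let $W$ be their product. Choose an integer $\nu\ge1$ such that $Q:=k(2^\nu+1)\le2^{(1+\beta)\nu}$. All of these are constants. Put

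$$B=\Big\lceil\frac{N/(\nu m)+W}{1-\beta}\Big\rceil .$$

Call $t$ a *data position* if $W<t\le B$ and no $P_{ij}$ divides $t$. There are at least $(1-\beta)B-W\ge N/(\nu m)$ data positions.

Write $\operatorname{dig}_t(x)=\lfloor Q^tx\rfloor\bmod Q$. Call $y$ *valid* if, for every coordinate $h$ and every $1\le t\le B+W$, the digit $\operatorname{dig}_t(y_h)$ lies in $\{1,\dots,2^\nu\}$ when $t$ is a data position and equals $1$ otherwise. Distribute the $N$ variables among the pairs (coordinate, data position), at most $\nu$ to each. The binary expansion of the digit minus one gives their truth values. Thus a valid $y$ spells an assignment.

*Reading a clause.* Suppose that the variable of the $j$th literal is stored in coordinate $h_j$ at position $t_j$. By the Chinese remainder theorem, there are $o_1,\dots,o_k\in\{1,\dots,W\}$ with

$$o_i\equiv-t_j\pmod{P_{ij}},\qquad o_i\equiv0\pmod{P_{ji}}\qquad\text{for all }j\ne i.$$

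For $i\ne j$, the position $t_j-o_j+o_i$ is then divisible by $P_{ij}$, so it is not a data position. Define the *clause form*

$$\xi(y)=\sum_{j=1}^kQ^{t_j-o_j}y_{h_j}.$$

Let $y$ be valid. Since $1\le t_j-o_j\le B-1$, the first $W+1$ fractional digits of every summand are at most $2^\nu$. The digits in one position sum to at most $Q-k$. The tails beyond position $W$ sum to less than $k(2^\nu+1)Q^{-W-1}=Q^{-W}$. So the first $W$ fractional digits add without carries. In position $o_i$, summand $i$ contributes its data digit and every other summand contributes $1$. That is,

$$\operatorname{dig}_{o_i}(\xi(y))=\operatorname{dig}_{t_i}(y_{h_i})+k-1,\qquad i=1,\dots,k.\tag{4}$$

*The functions.* We use all clause forms and all forms $Q^{t-1}y_h$ with $1\le t\le B+W$. The *reading* of a form $\xi$ is $\lfloor Q^W\xi(y)\rfloor\bmod Q^W$, viewed as a string of $W$ digits.

* For $Q^{t-1}y_h$, forbid every reading whose first digit is not allowed at position $t$.
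* For a clause form, forbid a reading unless, for some $i$, its digit in position $o_i$ minus $(k-1)$ lies in $\{1,\dots,2^\nu\}$ and makes the $i$th literal true.

By (4), $y$ has no forbidden reading if and only if it is valid and spells a satisfying assignment. For each form $\xi$ and each of its forbidden readings $\rho$, output

$$\lambda(y)=\xi(y)+1-(\rho+\tfrac12)Q^{-W}.$$

Set $\omega=Q^{-W}/2$ and $\gamma=Q^{-W-1}$. If $\xi$ has reading $\rho$ at $y$, then $\operatorname{dist}(\lambda(y),\mathbb Z)\le\omega$. This proves (i).

For (ii), let $y$ spell a satisfying assignment, with every digit after position $B$ equal to $1$. All fractional digits of all forms then lie between $1$ and $Q-2$. Hence, modulo $1$, each $\xi(y)$ lies at least $\gamma$ inside the interval of length $Q^{-W}$ that belongs to its own reading. It is therefore at distance at least $\omega+\gamma$, modulo $1$, from the midpoint of every forbidden interval.

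Finally, $0\le\lambda\le kQ^{B+W}+1$ on the cube. So we can take $b\le(1+\beta)\nu B+O(1)\le(1+\epsilon)N/m+O(1)$. □

### 4.2 Building the Recourse Problem

Call an instance *standard* if $\mathbb Y=[0,1]^m$, $\Phi=\{0,1\}^n$, $\theta$ is non-decreasing in $u$, and

$$\mathbb U=\Big\{u\in[0,1]^q:\sum_lu_l\le\Gamma\Big\}$$

for an integer $\Gamma$. For a set $S$ of coordinates, define its *deficiency* $\delta_S(u)=\sum_{l\in S}(1-u_l)\ge0$. The budget constraint says that

$$\delta_S(u)\ge|S|-\Gamma+\sum_{l\notin S}u_l\qquad(u\in\mathbb U).\tag{5}$$

**Proposition 8.** *For each $\zeta\in\{0,1\}^n$ and $j=1,\dots,p$, let $A_{\zeta,j}$ be a nonempty list of affine functions of $(y,u)$ that are non-decreasing in $u$. Put $\Psi_\zeta=\sum_j\max_{\psi\in A_{\zeta,j}}\psi$. Then there is a standard instance satisfying (A3), with one linking constraint per listed function, in which*

$$\theta=\max\{0,\ 1+\min_\zeta\Psi_\zeta\}.$$

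*Proof.* Let $\Lambda$ bound the absolute values of the listed functions on the unit cube. Note that $\|z-\zeta\|_1$ is affine in binary $z$. Take $c=0$, and minimize $x_p$ over $x\ge0$ and $z\in\{0,1\}^n$ subject to

$$\begin{aligned}
x_j&\ge\Lambda+\psi(y,u)-2\Lambda\|z-\zeta\|_1, &&\psi\in A_{\zeta,j},\ j<p,\\
x_p&\ge1+\sum_{j<p}(x_j-\Lambda)+\psi(y,u)-(p\Lambda+1)\|z-\zeta\|_1, &&\psi\in A_{\zeta,p},
\end{aligned}$$

for all $\zeta$. For fixed $z$, it is optimal to give each $x_j$ with $j<p$ its least feasible value, which is $\Lambda+\max_{\psi\in A_{z,j}}\psi\in[0,2\Lambda]$. All rows with $\zeta\ne z$ then have nonpositive right-hand sides, and the LP value is $\max\{0,1+\Psi_z\}$. □

Our lists will be obtained by splitting bits into blocks and listing the assignments of each block, as in Pătraşcu and Williams (2010).

### 4.3 Hard Instances with Monotone Recourse Costs

Apply Proposition 7, and repeat functions so that the index $i$ ranges over $\{0,1\}^{b_0}$ with $2^{b_0}=\operatorname{poly}(N)$. A *word* $w=(i,\kappa)$ consists of an index and an integer $0\le\kappa<2^b$. It has $\Gamma=b_0+b$ bits, and we number the bits of $\kappa$ from $0$ to $b-1$.

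For each bit $t$ of a word, introduce two uncertain parameters $u_{t,0}$ and $u_{t,1}$. An assignment $\alpha$ to some of the bits *names* the coordinates $(t,\alpha_t)$, and we write $\delta_\alpha$ for their deficiency. The indicator vector $u^w$ of the coordinates named by a word $w$ lies in $\mathbb U$.

**Proposition 9.** *Fix $k\ge2$ and $\epsilon>0$. From a $k$-CNF formula on $N$ variables, one can construct in time $O^*(r)$ a standard instance with $s=\operatorname{poly}(N)$ and*

$$r\le2^{(1+\epsilon)N/(mp2^n)}\operatorname{poly}(N).$$

*Its optimal value is $0$ if the formula is satisfiable, and at least $1$ otherwise.*

*Proof.* Partition the bits of $\kappa$ into $p2^n$ blocks $I_{\zeta,j}$ of size at most $\lceil b/(p2^n)\rceil$. Let

$$\kappa^+(u)=\sum_{t=0}^{b-1}2^tu_{t,1},\qquad\kappa^-(u)=\sum_{t=0}^{b-1}2^t(1-u_{t,0}).$$

Both equal $\kappa$ at $u^w$. Define

$$\chi_{0,i}=\frac2\gamma\big(\omega+\lambda_i(y)-\kappa^-(u)\big),\qquad\chi_{\zeta,i}=\frac2\gamma\big(\omega+\kappa^+(u)-\lambda_i(y)\big)\quad(\zeta\ne0).$$

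These functions are non-decreasing in $u$, and at most $X=2^{b+1}/\gamma$ in absolute value. With $K=2^nX(X+1)$, put

$$\Psi_\zeta=\max_i\big[\chi_{\zeta,i}-K\delta_i(u)\big]+\sum_{j=1}^p\ \max_{\alpha\in\{0,1\}^{I_{\zeta,j}}}\big[-K\delta_\alpha(u)\big].$$

Merge the maximum over $i$ with the term $j=1$, which lengthens that list by the factor $2^{b_0}$. Proposition 8 now gives an instance of the stated size.

Suppose that the formula is unsatisfiable. For every $y$, some word $w=(i,\kappa)$ has $|\lambda_i(y)-\kappa|\le\omega$. At $u^w$, the assignments taken from $w$ have zero deficiency, and $\chi_{\zeta,i}\ge0$ for all $\zeta$. Hence $\theta(y,u^w)\ge1$.

Now suppose that the formula is satisfiable, and take $y$ from Proposition 7(ii). Assume that $\theta(y,u)>0$ for some $u\in\mathbb U$, so that $\Psi_\zeta>-1$ for every $\zeta$. The maximizing index $i_\zeta$ in $\Psi_\zeta$ then has $\chi_{\zeta,i_\zeta}>-1$. Moreover, the deficiencies of all maximizing choices in $\Psi_\zeta$ sum to less than $(X+1)/K$.

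Let $S$ be the set of coordinates named by these choices, over all $\zeta$. Then $\delta_S(u)<1/X<1$, so $|S|\le\Gamma$ by (5). But $S$ contains a coordinate for each of the $\Gamma$ bits. It is therefore the set named by a single word $w=(i,\kappa)$, and $i_\zeta=i$ for all $\zeta$.

By (5) again, $\|u-u^w\|_1<2/X$, and so $|\kappa^\pm(u)-\kappa|\le2^b/X=\gamma/2$. The inequalities $\chi_{0,i}>-1$ and $\chi_{\zeta,i}>-1$ for $\zeta\ne0$ now give $|\lambda_i(y)-\kappa|<\omega+\gamma$. This contradicts the choice of $y$. Hence $F(y)=0$, which is optimal because $\theta\ge0$. □

### 4.4 Hard Instances with Convex Recourse Costs

**Proposition 10.** *Fix $k\ge2$, $\epsilon>0$ and $e\in\{mp,\,p+1\}$. From a $k$-CNF formula on $N$ variables, one can construct in time $O^*(r)$ a standard instance with $s=\operatorname{poly}(N)$ and $r\le2^{(1+\epsilon)N/e}\operatorname{poly}(N)$, in which $\theta(y,\cdot)$ is convex on $\mathbb U$ for every $y$. Its optimal value is either $0$ or at least $1$, and knowing which decides satisfiability.*

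*Proof.* *(a) The case $e=mp$.* Keep the words, the set $\mathbb U$ and the constant $X$ of Section 4.3. For $w=(i,\kappa)$, let

$$\chi_{0,w}=\frac{\omega+\lambda_i(y)-\kappa}{\gamma},\qquad\chi_{\zeta,w}=\frac{\omega+\kappa-\lambda_i(y)}{\gamma}\quad(\zeta\ne0).$$

With $K=2(X+1)$, put $\Psi_\zeta=\max_w[\chi_{\zeta,w}-K\delta_w(u)]$. Split the bits of $\kappa$ evenly into $p$ blocks, and join the index $i$ to the first block. Since $\kappa$ and $\delta_w$ are sums over bits, $\Psi_\zeta$ is a sum of $p$ maxima, each over at most $2^{b_0+\lceil b/p\rceil}$ affine functions. So Proposition 8 gives an instance of the stated size.

Two distinct words together name at least $\Gamma+1$ coordinates. By (5), at most one word has $\delta_w(u)<1/2$ at any $u\in\mathbb U$. Every other word has $1+\chi_{\zeta,w}-K\delta_w(u)\le0$ for all $\zeta$. Therefore, on $\mathbb U$,

$$\theta(y,u)=\max\Big\{0,\ \max_{w=(i,\kappa)}\Big[1+\frac{\omega-|\lambda_i(y)-\kappa|}{\gamma}-K\delta_w(u)\Big]\Big\}.$$

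This is convex in $u$. By Proposition 7, the optimal value is $0$ if the formula is satisfiable, and at least $1$ otherwise.

*(b) The case $e=p+1$.* This instance does not depend on $y$. Split the variables of the formula evenly into $p+1$ blocks. Use a coordinate $(C,j)$ for each of the $M$ clauses $C$ and each $j=1,\dots,p+1$, and let $\Gamma=pM$. For an assignment $\alpha$ to block $j$, put

$$S_j(\alpha)=\{(C,j):\alpha\text{ does not satisfy }C\}\cup\{(C,j'):j'>j,\ \alpha\text{ satisfies }C\}.$$

For $w=(\alpha_1,\dots,\alpha_p)$, let $S(w)=\bigcup_{j\le p}S_j(\alpha_j)$. This set misses exactly one coordinate $(C,j)$ of each clause. The missing $j$ is the first block that satisfies $C$, or $p+1$ if none of the first $p$ does. So $|S(w)|=\Gamma$, and $(w,\alpha)$ satisfies the formula if and only if $S_{p+1}(\alpha)\subseteq S(w)$. Apply Proposition 8 to

$$\Psi_0=\sum_{j=1}^p\max_\alpha\big[-3\delta_{S_j(\alpha)}\big],\qquad\Psi_\zeta=\max_\alpha\big[1-3\delta_{S_{p+1}(\alpha)}\big]\quad(\zeta\ne0),$$

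taking $\{0\}$ for the unused lists. There are $O(2^{N/(p+1)})$ rows.

Let $\Theta_w=1-3\sum_{j\le p}\delta_{S_j(\alpha_j)}$, so that $1+\Psi_0=\max_w\Theta_w$. Suppose that $\Theta_w(u)>0$ for some $u\in\mathbb U$. Then $\delta_{S(w)}(u)<1/3$, and by (5) every coordinate outside $S(w)$ is below $1/3$. If $w$ extends to a satisfying assignment, it follows that $\Psi_\zeta(u)>0\ge\Psi_0(u)$ for $\zeta\ne0$. If it does not, then $\Psi_\zeta(u)<-1$ for $\zeta\ne0$. Hence, on $\mathbb U$,

$$\theta=\max\big(\{0\}\cup\{\Theta_w:w\text{ extends to a satisfying assignment}\}\big).$$

This function is convex. Its maximum is $1$ if the formula is satisfiable, and $0$ otherwise. □

### 4.5 Optimality of the Algorithms

**Theorem 1.** *Assume SETH, and fix $m,n,p\ge1$ and $\epsilon>0$. No algorithm distinguishes optimal value $0$ from optimal value at least $1$*

*(i) in time $O^*(r^{mp2^n-\epsilon})$ on standard instances, or*

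*(ii) in time $O^*(r^{\max\{mp,\,p+1\}-\epsilon})$ on standard instances in which $\theta(y,\cdot)$ is convex on $\mathbb U$ for every $y$.*

*In particular, the exponents in Propositions 4 and 5 are optimal.*

*Proof.* Let $e\ge2$ be the exponent in question, and suppose that an algorithm runs in time $O^*(r^{e-\epsilon})$. We may assume $\epsilon\le1$, so that this bound also covers the construction of the instance. Apply Proposition 9 or 10 with $\epsilon/e$ in place of $\epsilon$. For every $k$, satisfiability of $k$-CNF formulas is then decided in time

$$2^{(1+\epsilon/e)(1-\epsilon/e)N}\operatorname{poly}(N)=2^{(1-\epsilon^2/e^2)N}\operatorname{poly}(N).$$

The saving $\epsilon^2/e^2$ does not depend on $k$, which contradicts SETH. □

**Remark 2.** (i) Because of the gap between $0$ and $1$, Theorem 1 covers approximation of the value within any ratio, or within any absolute tolerance below $1/2$. It applies to nested column-and-constraint generation however the master problems are solved.

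(ii) The weaker Exponential Time Hypothesis gives the same orders of growth. If 3-SAT has no $O(2^{\epsilon_0N})$ algorithm, the same calculation excludes every exponent $e'$ with $1\le e'<\epsilon_0e$.

## 5 Conclusion

Under (A1)–(A3) and SETH, we determined the exact running-time exponent of two-stage RO with MIP recourse and a fixed number of decision variables in two cases. For budgeted uncertainty it is $mp2^n$, even when the recourse cost is monotone. For binary recourse, this is the first-stage dimension times the number of continuous recourse variables in the fully enumerated inner reformulation of Zhao and Zeng (2012). Under their quasiconvexity assumption, the exponent is $\max\{mp,p+1\}$ and does not grow with $n$. The assumption is therefore a substantial restriction.

Two questions remain open. For general polytopes without quasiconvexity, our bounds leave the exponent between $mp2^n$ and $(m+2)p2^n$. Also, the instances of Proposition 9 have many linking constraints and use coefficients of magnitude up to $r^{O(p2^n)}$. We do not know the exact exponent when the coefficients are small.
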